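# KinkReplay: Exact retraining of stochastic gradient descent in sublinear time

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few training examples are deleted or added, one would like to obtain the retrained model without repeating the training run. Existing fast methods for stochastic gradient descent (SGD) either approximate this model or change the training algorithm. We show that neither compromise is needed for piecewise-linear convex losses, such as those of support vector machines and quantile regression. Our algorithm, KinkReplay, returns exactly the model that $T$ steps of ordinary SGD with batch size one would produce on the edited data. Under a bounded-density condition on the data, it processes a stream of edits with $\tilde O(\sqrt T)$ amortized vector operations per edit at the standard step size, and polylogarithmically many under fixed $\ell_2$ regularization. We prove a matching lower bound for batch requests, and extend exact retraining to wide two-layer ReLU networks.

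## 1 Introduction

Data deletion, model debugging and cross-validation all ask what a training run would have produced on a slightly different dataset. Wu, Dobriban and Davidson (2020) proposed to answer this from information cached during the original run, leaving the training algorithm unchanged. Their method, DeltaGrad, approximates the retrained model for smooth, strongly convex losses, and saves a factor of at most its refresh period. Its guarantee for SGD requires large mini-batches. They left open the cases of small mini-batches and of models without smoothness or strong convexity.

These cases look unfavorable. With batch size one there is no work to save within a step, so almost all steps must be skipped. Yet one deletion can change every later iterate. Without smoothness, it can even move the final model by a constant (Bassily et al., 2020).

We show that piecewise-linear losses nevertheless allow *exact* retraining in sublinear time. Although the iterates change, few of the gradients do. A gradient changes only when the old and new iterates lie on different sides of a kink of the loss. By convexity, such an event pulls the two runs together, unless the old iterate was within one step of the kink. The number $K$ of these near-kink steps therefore controls both the distance between the runs and the number of changed gradients. We locate the changed gradients without evaluating most of the others.

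The table gives the resulting costs in gradient evaluations and comparable vector operations, for a constant density bound and regularization $\lambda\le1$. Retraining from scratch costs $\Theta(T)$.

| Training run | Cost of one edit |
|---|---|
| One pass, step size $\Theta(T^{-1/2})$ | $\tilde O(\sqrt T)$ |
| One pass, regularization $\lambda$ | $\tilde O(1/\lambda)$ |
| $E$ passes in any fixed order, regularization $\lambda$ | $\tilde O(E^2/\lambda^2)$ |
| Wide two-layer ReLU network, one pass | $\tilde O(T^{3/4})$, or $\tilde O(\lambda^{-3/2})$ with regularization |

Counting all arithmetic in dimension $p$, the first case can be solved in time $\tilde O(\sqrt T\,p+T^{3/4}\sqrt p)$, compared with $\Theta(Tp)$.

### 1.1 Related work

Influence functions (Koh and Liang, 2017), certified removal (Guo et al., 2020) and DeltaGrad approximate the retrained model using curvature. Gunn (2026) predicts the effect of deletions for general training circuits whose Taylor coefficients decay quickly. These methods are approximate and rely on smoothness.

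Cauwenberghs and Poggio (2001) update the exact minimizer of a support vector machine, which is a different object from the output of SGD. Other exact methods redesign training so that a deletion usually affects little or nothing. They use quantization (Ginart et al., 2019; Tavory et al., 2026), sharding (Bourtoule et al., 2021), or subsampling and noise (Ullah et al., 2021; Ullah and Arora, 2023). We know of no earlier sublinear bound for exactly reproducing unmodified SGD on nonsmooth losses.

Several of our ingredients are known. Re-executing only the affected part of a computation is change propagation (Acar et al., 2006). Ignoring examples with large margins is the idea behind safe screening (Ogawa et al., 2013) and maintained classification views (Koc and Ré, 2011). Our main recursion refines the monotonicity argument of Bassily et al. (2020) by keeping a negative term proportional to the margin. We also use CountSketch (Charikar et al., 2002), geometrically spaced rebuilding (Bentley and Saxe, 1980), and an asymmetric communication argument in the style of Miltersen et al. (1998).

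**Contributions.**

1. **KinkReplay.** We give an exact retraining algorithm whose cost is governed by the number of near-kink steps (Theorems 1 and 2).
2. **Random data.** We bound this number for one or many passes, with no explicit dependence on the dimension (Theorem 3).
3. **Extensions.** We treat streams of additions and deletions (Theorem 4) and two-layer ReLU networks (Theorem 5).
4. **Optimality.** We prove a matching lower bound for batch requests, allowing arbitrary preprocessing into a cache of polynomial size (Theorem 6).

All theorems are proved in the Appendix.

## 2 Algorithms

### 2.1 Setup

A dataset is a sequence of $T$ slots. Slot $t$ holds a loss
$$f_t(w)=\phi_t(X_tw),\qquad X_t\in\mathbb R^{q\times p},\quad \|X_t\|\le1 .$$
Here $\phi_t$ is a maximum of at most $k$ affine functions. Their slopes have norm at most $1$ and differ pairwise by at least $c_0>0$. We treat $q,k,c_0$ as constants. Vector norms are Euclidean, and $\|X_t\|$ is the operator norm.

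The hinge, absolute, quantile and $\varepsilon$-insensitive losses have $q=1$. After rescaling, multiclass hinge losses and mini-batches of constant size fit with $q>1$. An empty slot has $X_t=0$ and $\phi_t=0$.

A *kink* is a point where $\phi_t$ is not differentiable. Let $d_t(z)$ be the distance from $z$ to the set of kinks, or $\infty$ if there are none. Let $\partial\phi_t(z)$ be the slope of the first maximizing piece. Given $w_0$ and positive numbers $\eta_t$, training starts from $v_1=0$ and computes
$$w_t=w_0-\eta_tv_t,\quad z_t=X_tw_t,\quad s_t=\partial\phi_t(z_t),\quad g_t=X_t^\top s_t,\quad v_{t+1}=v_t+g_t. \tag{1}$$
The output is $w_{T+1}$. Two schedules are of particular interest.

- If $\eta_t=\eta$, then $w_{t+1}=w_t-\eta g_t$. This is ordinary SGD.
- If $\eta_t=1/(\lambda t)$, then (1) is SGD on $f_t(w)+\frac\lambda2\|w-w_0\|^2$ with step size $1/(\lambda(t+1))$. For $w_0=0$, this is Pegasos (Shalev-Shwartz et al., 2011) with its index shifted by one.

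An *edit* replaces the content of one slot. Deleting an example empties its slots, and adding one fills empty slots. The task is to compute the output $w'_{T+1}$ of (1) on the edited dataset. Primes always refer to the edited run, and arithmetic is exact.

A *vector operation* reads one example or cached $p$-vector, or performs $O(p)$ arithmetic on such vectors. We count the remaining *scalar operations* separately. The notation $\tilde O$ hides factors polylogarithmic in $T$ and in the inverse failure probability.

**Definition.** The *margin* of step $t$ is $\mu_t=d_t(z_t)/\eta_t$. Let $N(h)=\#\{t:\mu_t\le h\}$. For $K\ge1$, the run has *crowding at most $K$* if
$$N(h)\le Kh\qquad\text{for all }h\ge1 .$$

Crowding can be measured during training. It is always at most $T$, so we take $K\le T$ in the algorithms.

### 2.2 Proposed KinkReplay algorithm

Let $u_t=v'_t-v_t$. Call an unedited step a *flip* if $s'_t\ne s_t$. The vector $u_t$ changes only at edits and flips, and the following lemma controls both its size and the number of flips.

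**Lemma 1 (Drift and flips).** Suppose at most $r$ slots are edited. Then
$$\max_t\|u_t\|\le2r+2\sqrt{N(1)},$$
and every flip satisfies $\mu_t\le\|u_t\|$. If the original run has crowding at most $K$, there are $O(K+r\sqrt K)$ flips.

Fix a bound $r$ on the request size and let $D=2r+2\sqrt K$. By the lemma, all flips lie in the list
$$\mathcal L=\{t:\mu_t\le D\},\qquad |\mathcal L|\le KD .$$
The *plain* version of our algorithm evaluates every step in this list.

For small $r$, the list can have order $K^{3/2}$ entries, although only $O(K)$ of them flip. The *sketched* version closes this gap. It estimates $X_tu$ from short random projections, and refines the estimate only while it is too close to a kink to determine the slope.

Choose $\theta\in[1,D]$ and let $\mathcal H=\{\theta,2\theta,4\theta,\dots\}$, ending at the first value that is at least $D$. For $h\in\mathcal H$, Appendix A.1 constructs an estimate $\mathrm{Est}_h(X_t,u)$ of $X_tu$ with error at most $h$. It costs $\tilde O(1+D^2/h^2)$ scalar operations. The plain version takes $\mathcal H=\emptyset$.

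> **Algorithm 1: KinkReplay**
>
> **Cache:** the vectors $v_t,g_t$; the list $\mathcal L$ in time order; and $\phi_t,z_t,s_t$ and the sketches of $X_t$ for $t\in\mathcal L$.
>
> **Input:** the set $R$ of edited slots in time order, and their new contents.
>
> 1. Set $u\leftarrow0$. Update the sketches of $u$ whenever it changes.
> 2. For $t\in\mathcal L\cup R$ in increasing order:
>    - If $t\in R$, evaluate the new gradient $g'_t$ at $w_0-\eta_t(v_t+u)$. Set $u\leftarrow u+g'_t-g_t$ and go to the next $t$.
>    - For $h\in\mathcal H$ in decreasing order, form $\hat z=z_t-\eta_t\,\mathrm{Est}_h(X_t,u)$. At the first $h$ with $d_t(\hat z)>\eta_th$, set $s'_t=\partial\phi_t(\hat z)$ and stop refining.
>    - If no such $h$ is found, read $X_t$ and set $s'_t=\partial\phi_t(z_t-\eta_tX_tu)$.
>    - If $s'_t\ne s_t$, read $X_t$ and set $u\leftarrow u+X_t^\top(s'_t-s_t)$.
> 3. Return $w_0-\eta_{T+1}(v_{T+1}+u)$.

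Any fixed average of the iterates is an affine function of the $g_t$. Since the algorithm finds every changed gradient, it can return such an average at the same cost.

### 2.3 Results

**Theorem 1 (Deterministic exact retraining).** Suppose the original run has crowding at most $K$. For every request of at most $r$ edits, the plain version returns $w'_{T+1}$ using $O(K^{3/2}+rK)$ vector operations.

The request in Theorem 1 may be chosen with full knowledge of the data and the cache.

**Theorem 2 (Exact retraining with sketches).** Fix a request of at most $r$ edits, and suppose both runs have crowding at most $K$. With probability at least $1-\delta$ over the sketches, Algorithm 1 returns $w'_{T+1}$ using
$$\tilde O(K\theta+r\sqrt K)\ \text{ vector operations and }\ \tilde O\big(K(K+r^2)/\theta\big)\ \text{ scalar operations}.$$
The cache is built with $\tilde O(T)$ vector operations. Besides $v_t,g_t$ and the random projections, it holds $\tilde O(KD^3/\theta^2)$ numbers.

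For $r\le\sqrt K$, the choice $\theta=1$ gives $\tilde O(K)$ vector operations. The choice $\theta=\max\{1,\sqrt{K/p}\}$ gives total time
$$\tilde O\big(Kp+K^{3/2}\sqrt p\,\big). \tag{2}$$

### 2.4 Complexity analysis for random data

It remains to bound $K$. Examples are assigned to slots in a fixed order, with each example used at most $E$ times.

**Assumption 1 (Bounded density near kinks).** The examples $(X,\phi)$ are independent, though not necessarily identically distributed. For each example, each fixed $w$ and each $h>0$,
$$\Pr\big(Xw\text{ is within distance }h\text{ of a kink of }\phi\big)\le\rho h .$$

For absolute, quantile and $\varepsilon$-insensitive regression, this holds if the response given the features has density at most $\rho/4$. The features can be arbitrary.

For the hinge loss $\max\{0,1-y\langle x,w\rangle\}$, it holds if $\|x\|\in[0,1]$ has density at most $\rho/4$ given $y$ and $x/\|x\|$. Indeed, for $h\le1/2$, the event $\big|\,a\|x\|-1\big|\le h$ forces $a\ge1/2$ and confines $\|x\|$ to an interval of length $4h$. For larger $h$ the bound is trivial, since $\rho\ge4$.

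Define
$$\kappa=\rho\sum_{t=1}^T\eta_t,\qquad \Lambda=\lceil2\log_2(2T/\delta)\rceil .$$

**Theorem 3 (Crowding of SGD).** Under Assumption 1, each of the following bounds on the crowding holds with probability at least $1-\delta$.

- (a) If $E=1$, the crowding is at most $4\kappa+\Lambda$.
- (b) For any $E$, it is $O(E^2(\kappa+\Lambda)^2)$.
- (c) If the matrices $X$ and the slopes are fixed, and only the intercepts of the pieces are random, it is $O(E(k^E\kappa+\Lambda))$.

The step size $\eta=\Theta(T^{-1/2})$ gives $\kappa=\Theta(\rho\sqrt T)$. The regularized schedule gives $\kappa=O(\rho\log T/\lambda)$. Together with Theorem 2, this proves the first three rows of the table. Part (c) extends the first row to any constant number of passes in the regression examples.

## 3 Extensions

### 3.1 Online additions and deletions

Every edit can make almost all cached margins stale. However, Lemma 1 shows that a margin of size $h\gg\sqrt K$ needs about $h$ edits to become small. We therefore keep lists at geometrically increasing margin thresholds, and refresh them at geometrically decreasing rates.

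**Theorem 4 (Online exact retraining).** Consider a stream of $U$ edits in which every dataset has crowding at most $K$. The edits may depend on earlier outputs. Fix $\theta\in[1,\sqrt K]$. After preprocessing with $\tilde O(T)$ vector operations, an algorithm returns the exact retrained model after every edit, with probability at least $1-\delta$. Its amortized cost per edit is $\tilde O(K\theta)$ vector operations and $\tilde O(K^2/\theta)$ scalar operations. Here $\tilde O$ also hides $\log U$.

Thus $\tilde O(K)$ vector operations, or the time (2), suffice per edit, and no error accumulates. If the placement of examples throughout the stream is fixed in advance and the examples satisfy Assumption 1, the crowding hypothesis follows from Theorem 3 with $\delta/(U+1)$ in place of $\delta$.

### 3.2 Two-layer ReLU networks

Consider a network of width $m$,
$$\mathcal N(W,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{0,\langle W_j,x\rangle\},$$
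with fixed signs $a_j$ and trained rows $W_j\in\mathbb R^p$. This is the parametrization studied by Du et al. (2019). Slot $t$ holds the nonconvex loss $\phi_t(\mathcal N(W,x_t))$, where $\|x_t\|\le1$ and $\phi_t$ is as above with $q=1$.

Training follows (1), written $W_t=W_0-\eta_tV_t$, with $z_t=\mathcal N(W_t,x_t)$ and $g_t=s_tJ_t$. Row $j$ of $J_t$ is
$$m^{-1/2}a_j\,\mathbf 1\{\langle W_{t,j},x_t\rangle>0\}\,x_t .$$
Margins and crowding are defined as before. Neuron $j$ is *exposed* at a nonempty slot $t$ if $|\langle W_{t,j},x_t\rangle|\le\eta_t/K$.

**Theorem 5 (Exact retraining of ReLU networks).** There is a constant $C=C(c_0)$ with the following property. Suppose the run has crowding at most $K$, each neuron is exposed at most $\Gamma\ge1$ times, and $m\ge CK^4\Gamma^2$. Then a deterministic algorithm processes any request of at most $\sqrt K$ edits exactly, in time $O(K^{3/2}\Gamma\,mp)$.

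Retraining from scratch takes time $\Theta(Tmp)$.

The hypotheses hold for one pass over independent examples under two density conditions. Let $\eta_t$ be nonincreasing, $\rho\ge1$ and $m\ge\kappa^2$. Suppose that:

- Assumption 1 holds with $\mathcal N(W,x)$ in place of $Xw$.
- $\Pr(|\langle w,x\rangle|\le h)\le\rho h$ for every $h>0$ and every $w$ within distance $1$ of a row of $W_0$.

Then $K=4\kappa+\Lambda$ and $\Gamma=2+\log(m/\delta)$ are valid with probability at least $1-2\delta$ (Appendix A.6). The second condition holds with $\rho=2$ if, for example, $x$ is uniform on the unit sphere, $p\ge4$, and the initial rows have norm at least $\sqrt p$. With fixed regularization, both the required width and the cost in gradient evaluations are polylogarithmic in $T$.

## 4 Lower bounds

A single deletion can change order $\kappa$ gradients, even for i.i.d. data in one dimension.

**Proposition 1.** Let $w_0=0$, $\eta_t=\eta$ and $f_t(w)=|w-b_t|$, with independent $b_t$ uniform on $[-1/\rho,1/\rho]$. Suppose $1/(\rho\eta)$ is an integer. The number of flips caused by deleting the first example has distribution $\mathrm{Binomial}(T-1,\rho\eta/2)$.

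This bounds the work of any method that identifies the changed gradients. For batch requests we can treat all methods.

A *retraining scheme* preprocesses the data arbitrarily into a table of $A$ bits and $S$ cells of $B$ bits each. The cells may hold examples, iterates, gradients or anything else. Given a request, the scheme reads the table for free, probes at most $Q$ cells adaptively, and outputs a model. It may use shared randomness and unlimited computation.

**Theorem 6 (Lower bound for arbitrary caches).** There are absolute constants $c,\kappa_0>0$ such that the following holds. Let $\eta_t=\eta$, $\rho\eta\le1$, and $p\ge\kappa=\rho\eta T\ge\kappa_0$. There is a distribution of one-pass hinge-loss datasets, and of requests with at most $\sqrt\kappa$ additions, with two properties.

1. Conditionally on the features and the request, both datasets satisfy Assumption 1.
2. Every scheme that outputs $w'_{T+1}$ with probability at least $0.9$ satisfies
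$$Q\log_2S\ge c\kappa\qquad\text{or}\qquad A+QB\ge c\kappa p .$$
This holds even if the scheme is told all hinge thresholds for free.

Take polynomially many cells of $O(p\log T)$ bits and a table of $o(\kappa p)$ bits. Then $Q=\Omega(\kappa/\log T)$. Theorems 2 and 3 achieve $Q=\tilde O(\kappa)$ with a table of $\tilde O(\kappa^{5/2})$ numbers. The bounds therefore match up to logarithms when $p$ is polynomial in $T$ and exceeds $\kappa^{3/2}$ by a polylogarithmic factor.

At $\rho\eta=1$ the lower bound is $\Omega(T/\log T)$, so some condition on the data is necessary.

## 5 Applications

### 5.1 Data deletion

Place the examples in distinct uniformly random slots, and put each added example in a uniformly random empty slot. After any fixed sequence of requests, the placement is still uniform. Apart from the sketch failure probability, the published model therefore has exactly the law of fresh training on the current data. This guarantee concerns the model. The cache can retain traces of deleted examples until it is rebuilt.

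### 5.2 Smooth losses on arbitrary data

Let $\psi:\mathbb R\to\mathbb R$ be convex, $1$-Lipschitz and $\beta$-smooth, such as the logistic loss. At each slot, draw an independent threshold $b$ with distribution function $(1+\psi')/2$, allowing mass at $\pm\infty$. Replace $\psi'(z)$ by $\operatorname{sign}(z-b)$. This is stochastic rounding of one scalar. It is unbiased and bounded by $1$, so the standard $O(n^{-1/2})$ excess-risk guarantee for one pass of averaged SGD over $n$ examples is unchanged.

The rounded derivative belongs to the loss $|z-b|$, or to a linear loss if $b$ is infinite. Assumption 1 holds with $\rho=\beta$ for arbitrary fixed data. Thresholds are independent across slots, so Theorem 3(a) applies to any number of passes.

For one pass, with constant smoothness and comparator norm, a deletion costs $\tilde O(\sqrt n)$ vector operations. The dimension-free bound of Ullah and Arora (2023) reaches the same risk with $\tilde O(n^{3/4})$ gradient evaluations, although their guarantee also covers the stored state.

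### 5.3 Cross-validation and stability

With fixed $\lambda$, $\rho$ and $E$, Theorems 1 and 3 compute all $n$ leave-one-out Pegasos models exactly in time $\tilde O(np)$. Leave-one-out validation and the jackknife then cost about as much as one training run.

For one pass with $\eta=\Theta(T^{-1/2})$ and constant $\rho$, Lemma 1 also shows that, with high probability, every single-example replacement moves the model by $\tilde O(T^{-1/4})$. The constant instability possible for nonsmooth losses does not occur under Assumption 1.

## 6 Conclusion

For piecewise-linear convex losses, SGD with batch size one can be retrained exactly at a cost governed by the number of near-kink steps. The main results need no smoothness, no strong convexity and no change to training.

Our general lower bound concerns batch requests and vector probes, and we do not know whether the second term in (2) is necessary. Smooth losses require rounding, and the network result requires a wide model with a fixed output layer. We have not evaluated the algorithm experimentally.

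## References

- Acar, Blelloch and Harper. Adaptive functional programming. *TOPLAS*, 2006.
- Bassily, Feldman, Guzmán and Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- Bentley and Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.
- Cauwenberghs and Poggio. Incremental and decremental support vector machine learning. *NIPS*, 2001.
- Charikar, Chen and Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- Du, Zhai, Póczos and Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- Ginart, Guan, Valiant and Zou. Making AI forget you. *NeurIPS*, 2019.
- Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
- Guo, Goldstein, Hannun and van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
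- Koc and Ré. Incrementally maintaining classification using an RDBMS. *PVLDB*, 2011.
- Koh and Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- Miltersen, Nisan, Safra and Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- Ogawa, Suzuki and Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. *ICML*, 2013.
- Shalev-Shwartz, Singer, Srebro and Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Math. Programming*, 2011.
- Tavory, Gade, Sarig, Touitou and Guy. Exact unlearning via quantized sufficient statistics. arXiv:2610.07197, 2026.
- Ullah and Arora. From adaptive query release to machine unlearning. *ICML*, 2023.
- Ullah, Mai, Rao, Rossi and Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.
- Wu, Dobriban and Davidson. DeltaGrad: Rapid retraining of machine learning models. *ICML*, 2020.

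---

# Appendix

## A Mathematical details

### A.1 Preliminaries

**Sketches.** Let $\Pi\in\mathbb R^{b\times p}$ have independent columns $\Pi_i$, each a uniformly random signed basis vector. For fixed $x,u$,
$$\langle\Pi x,\Pi u\rangle-\langle x,u\rangle=\sum_{i<j}(x_iu_j+x_ju_i)\langle\Pi_i,\Pi_j\rangle .$$
The variables $\langle\Pi_i,\Pi_j\rangle$ are centered and uncorrelated, with variance $1/b$. The error thus has mean zero and variance at most $2\|x\|^2\|u\|^2/b$.

Take $b=\lceil16qD^2/h^2\rceil$. If $\|x\|\le1$ and $\|u\|\le D$, Chebyshev's inequality bounds the probability of an error above $h/\sqrt q$ by $1/8$. For each row $x$ of $X_t$, define the corresponding coordinate of $\mathrm{Est}_h(X_t,u)$ as the median of $O(\log(q/\delta'))$ independent such estimates. By Hoeffding's inequality,
$$\Pr\big(\|\mathrm{Est}_h(X_t,u)-X_tu\|>h\big)\le\delta' . \tag{3}$$
The same matrices serve all $t$. After its zero rows are discarded, each matrix has at most $p$ rows and can be applied in time $O(p)$.

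**Lemma 2 (Counting events).** Let $Z$ be the number of events that occur in a finite family, and let $\mathcal G$ be another event. Suppose there are numbers $\pi_i\ge0$ with $\sum_i\pi_i\le\sigma$, where $\sigma>0$, such that for every set $I$ of $\Lambda$ indices,
$$\Pr(\mathcal G\text{ and all events in }I\text{ occur})\le\prod_{i\in I}\pi_i .$$
Then $\Pr(\mathcal G,\ Z\ge\Lambda+2\sigma)\le2^{-\Lambda}$.

*Proof.* Summing over $I$ gives $\mathbb E\big[\binom Z\Lambda\mathbf 1_{\mathcal G}\big]\le\sigma^\Lambda/\Lambda!$. If $Z\ge\Lambda+2\sigma$, then $\binom Z\Lambda\ge(2\sigma)^\Lambda/\Lambda!$. Apply Markov's inequality. ∎

### A.2 Main recursions

Let $t$ be unedited and write $\Delta_t=\|s'_t-s_t\|\in\{0\}\cup[c_0,2]$. We claim that
$$\langle s'_t-s_t,\ z'_t-z_t\rangle\ge\eta_t\mu_t\Delta_t, \tag{4}$$
where the right side is read as zero if $\Delta_t=0$.

Assume $\Delta_t>0$. If $\mu_t=0$, then (4) is monotonicity of subgradients. Otherwise $\phi_t$ has gradient $s_t$ throughout the open ball of radius $\eta_t\mu_t$ around $z_t$. Monotonicity gives $\langle s'_t-s_t,z'_t-\zeta\rangle\ge0$ for every $\zeta$ in this ball. Letting $\zeta$ tend to $z_t+\eta_t\mu_t(s'_t-s_t)/\Delta_t$ proves (4).

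We have $z'_t-z_t=-\eta_tX_tu_t$ and $u_{t+1}=u_t+X_t^\top(s'_t-s_t)$. Expanding the square and using (4),
$$\|u_{t+1}\|^2\le\|u_t\|^2-\Delta_t(2\mu_t-\Delta_t). \tag{5}$$
At an edited step, $\|u_{t+1}\|\le\|u_t\|+2$. We solve these recursions with an extra error term, which will be needed for networks.

**Lemma 3.** Let $\alpha_1=0$ and $\alpha_t\ge0$. Suppose $\alpha_{t+1}\le\alpha_t+2$ at up to $r$ edited steps, and at all other steps
$$\alpha_{t+1}^2\le\alpha_t^2-\Delta_t(2\mu_t-\Delta_t)+e_t,$$
where $\Delta_t\in\{0\}\cup[c_0,2]$, $e_t\ge0$ and $\sum_te_t\le P$. Then
$$\max_t\alpha_t\le2r+\sqrt{4N(1)+P}.$$
If the crowding is at most $K$ and $D_P=2r+\sqrt{4K+P}$, at most $(1+2/c_0)D_P\sqrt K$ unedited steps have $\Delta_t>0$.

*Proof.* An unedited step increases $\alpha_t^2$ by at most $4\cdot\mathbf 1\{\mu_t\le1\}+e_t$. These amounts sum to at most $4N(1)+P$. For $a,Y,y\ge0$,
$$(a+\sqrt Y)^2+y\le(a+\sqrt{Y+y})^2 .$$
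The first claim follows by induction, with $a$ twice the number of edits so far and $Y$ the sum of these amounts so far.

An edited step therefore increases $\alpha_t^2$ by at most $4D_P$. If $\mu_t\ge2$ and $\Delta_t>0$, then $\Delta_t(2\mu_t-\Delta_t)\ge c_0\mu_t$. Summing all increments, and using that the final square is nonnegative,
$$c_0\sum_{t:\ \Delta_t>0,\ \mu_t\ge2}\mu_t\le4rD_P+4K+P\le2D_P^2 .$$
Take $h=D_P/\sqrt K\ge2$. At most $Kh$ steps have $\mu_t\le h$. At most $2D_P^2/(c_0h)$ other steps have $\Delta_t>0$. Adding these counts proves the second claim. ∎

**Proof of Lemma 1.** Apply Lemma 3 to (5), with $P=0$. It remains to locate the flips. At an unedited step, $\|z'_t-z_t\|\le\eta_t\|u_t\|$. If $\mu_t>\|u_t\|$, then $z'_t$ lies in the open ball on which the gradient is $s_t$, so $t$ is not a flip. ∎

Since $d_t$ is $1$-Lipschitz, the same estimate gives, at every unedited step,
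$$\mu'_t\ge\mu_t-\|u_t\|. \tag{6}$$

### A.3 Proof of Theorems 1 and 2

We show by induction that the algorithm holds $u=u_t$ when it reaches time $t$. Outside $\mathcal L\cup R$, Lemma 1 gives $u_{t+1}=u_t$. At every other step, the plain version computes the new gradient from its definition. It is therefore exact, and uses $O(|\mathcal L|+r)=O(KD)$ vector operations. This proves Theorem 1.

For Theorem 2, the true vectors $u_t$ depend only on the two datasets, and $\|u_t\|\le D$. Apply (3) with $\delta'=\delta/(T|\mathcal H|)$. With probability at least $1-\delta$, every estimate $\mathrm{Est}_h(X_t,u_t)$ has error at most $h$. We work on this event.

If the algorithm holds $u=u_t$, then $\|\hat z-z'_t\|\le\eta_th$. When $d_t(\hat z)>\eta_th$, the two points lie in a ball without kinks and have the same slope. Every conclusive test is thus correct, and the induction goes through.

An inconclusive test at resolution $h$ implies $\mu'_t\le2h$. Since the edited run has crowding at most $K$, at most $2K\theta$ steps remain unresolved after all tests. Examples are read only at these steps, at flips and at edits. By Lemma 1 there are $O(K\theta+r\sqrt K)$ such steps. Each costs $\tilde O(1)$ vector operations, including the update of all sketches of $u$.

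Tests at the largest resolution cost $\tilde O(|\mathcal L|)=\tilde O(KD)$ scalar operations. A step reaches a smaller resolution $h$ only after an inconclusive test at $2h$, which happens for at most $4Kh$ steps. The total scalar cost is therefore
$$\tilde O\Big(KD+\sum_{h\in\mathcal H,\ h<D}Kh\cdot\frac{D^2}{h^2}\Big)=\tilde O(KD^2/\theta).$$

Finally, there are at most $\min\{T,KD\}$ listed examples. Each takes $\tilde O(1)$ vector operations to sketch and $\tilde O(D^2/\theta^2)$ numbers to store. ∎

The proof used only that $D\ge2r+2\sqrt K$, that $\mathcal L$ contains all steps of margin at most $D$, and that $|\mathcal L|=O(KD)$.

### A.4 Proof of Theorem 3

It suffices to bound $N(h)$ when $h$ is a power of two in $[1,2T]$. Rounding $h$ up loses a factor of at most two, and $N(h)\le h$ is automatic for $h\ge T$. There are at most $2T$ such powers.

**Part (a).** The iterate $w_t$ is independent of the example in slot $t$. Hence $\Pr(\mu_t\le h\mid\text{past})\le\rho\eta_th$, and
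$$\mathbb E\,e^{N(h)}\le\prod_t\big(1+(e-1)\rho\eta_th\big)\le e^{2\kappa h}.$$
Thus $N(h)\le2\kappa h+\Lambda$ except with probability $e^{-\Lambda}$. A union bound and rounding give $N(h)\le(4\kappa+\Lambda)h$ for all $h\ge1$.

**Part (b).** Call an example *$h$-close* if one of its slots has margin at most $h$. Let $Z(h)$ count these examples, so that $N(h)\le EZ(h)$. Let $\tau_i$ be the sum of $\eta_t$ over the slots of example $i$.

Fix powers of two $h,Y\in[1,2T]$, and a set $I$ of $\Lambda$ examples. Let $w^I_t$ be the run with all their slots emptied. It is independent of the examples in $I$. On the event $\mathcal G=\{N(1)\le Y\}$, Lemma 1 gives
$$\|w_t-w^I_t\|\le\eta_t(2\Lambda E+2\sqrt Y).$$
Put $h'=h+2\Lambda E+2\sqrt Y$. On $\mathcal G$, if $i\in I$ is $h$-close, then $d_t(X_tw^I_t)\le\eta_th'$ at one of its slots. Given the examples outside $I$, these latter events are independent over $i\in I$, with probabilities at most $\rho h'\tau_i$.

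Apply Lemma 2 with $\sigma=\kappa h'$, and take a union bound over $h$ and $Y$. With probability at least $1-\delta$, whenever $N(1)\le Y$,
$$N(h)\le E\big[\Lambda+2\kappa(h+2\Lambda E+2\sqrt Y)\big]. \tag{7}$$
Choose $Y$ with $N(1)\le Y\le2N(1)+1$. Then (7) with $h=1$ gives
$$Y=O\big(E\Lambda+E^2\kappa\Lambda+E\kappa\sqrt Y\big),$$
so $\sqrt Y=O(E(\kappa+\Lambda))$. Substituting this into (7) proves (b).

**Part (c).** Fix $I$ as above. There are at most $k^{E\Lambda}$ ways to prescribe the piece used at each slot of its examples. Each prescription defines a run that does not depend on their intercepts, and the true run is one of these runs. A union bound over prescriptions gives
$$\Pr(\text{all }i\in I\text{ are }h\text{-close})\le\prod_{i\in I}\big(k^E\rho h\tau_i\big).$$
By Lemma 2, $Z(h)\le\Lambda+2k^E\kappa h$ except with probability $2^{-\Lambda}$. A union bound over $h$ completes the proof. ∎

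### A.5 Proof of Theorem 4

Let $r_\ell=2^\ell\lceil\sqrt K\rceil$ for $\ell\ge0$, and let $\ell_*$ be the first index with $Kr_{\ell_*}\ge T$. The *base dataset* is the dataset at the most recent multiple of $r_0$ edits. We maintain three objects.

1. A balanced binary tree stores partial sums of the base gradients. Changing one gradient or computing one $v_t$ costs $O(\log T)$ vector operations. So does computing one base margin.
2. For $\ell<\ell_*$, the list $\mathcal L_\ell$ contains exactly the steps whose margin was at most $4r_\ell$ at the most recent multiple of $r_\ell$ edits. The list $\mathcal L_{\ell_*}$ contains all slots. Thus $|\mathcal L_\ell|\le4Kr_\ell$ for every $\ell$.
3. For $t\in\mathcal L_0$, we store the base values $\phi_t,z_t,s_t$ and the sketches of $X_t$.

Building these objects takes $\tilde O(T)$ vector operations.

**Answering an edit.** Run Algorithm 1 from the base dataset with all pending edits, of which there are at most $r_0$. Use $D=4r_0$ and $\mathcal L=\mathcal L_0$. By Appendix A.3, this costs $\tilde O(K\theta)$ vector operations and $\tilde O(K^2/\theta)$ scalar operations.

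**Changing the base.** After every $r_0$ edits, write the changed gradients found by the last replay into the tree. There are $O(K)$ of them by Lemma 1.

Next, in decreasing order of $\ell<\ell_*$, rebuild each list whose period $r_\ell$ divides the number of edits so far. To do so, compute the current margins of the steps in $\mathcal L_{\ell+1}$ and of the slots changed by the last $r_\ell$ edits. Keep those with margin at most $4r_\ell$.

No step is missed. This is clear if $\ell+1=\ell_*$. Otherwise $\mathcal L_{\ell+1}$ was built either just now or $r_\ell$ edits ago. By Lemma 1, the drift since then is at most $2r_\ell+2\sqrt K\le4r_\ell$. By (6), every step we did not examine has current margin greater than
$$4r_{\ell+1}-4r_\ell=4r_\ell .$$

Rebuilding $\mathcal L_\ell$ costs $\tilde O(Kr_\ell)$ vector operations, once every $r_\ell$ edits. Finally, recomputing the third object costs $\tilde O(Kr_0)$, once every $r_0$ edits. There are $O(\log T)$ levels, so maintenance costs $\tilde O(K)$ vector operations per edit, amortized.

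**Failure probability.** Consider the ideal interaction in which every answer is the true retrained model. Its datasets are independent of the sketch matrices, even when edits depend on earlier answers. Use failure probability $\delta/U$ per replay. With probability at least $1-\delta$, all estimates needed in the ideal interaction are accurate. On that event, induction shows that the real interaction coincides with it. ∎

### A.6 Proof of Theorem 5

In this section, matrix norms and inner products are Frobenius. Let $u_t=V'_t-V_t$, with rows $u_{t,j}$. Choose $C_1\ge1$ such that
$$2+9(1+2/c_0)\sqrt{C_1}\le C_1 .$$
Set $M=C_1K\Gamma$ and $C=4C_1^2$. The width assumption gives $2M/\sqrt m\le1/K$. We prove by induction that
$$\max_j\|u_{t,j}\|\le2M/\sqrt m\qquad\text{for all }t. \tag{8}$$
This holds at $t=1$. Suppose it holds through time $\tau$.

**One step.** Consider an unedited step $t\le\tau$, and let $n_t$ be the number of neurons whose activation differs between the runs. By (8), each preactivation moves by at most $\eta_t/K$, so these neurons are exposed. Consequently $\sum_{t\le\tau}n_t\le m\Gamma$.

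The error in linearizing a ReLU is zero if its activation is unchanged. Otherwise it is at most the change in its argument. Therefore
$$\Big|\frac{z'_t-z_t}{\eta_t}+\langle J_t,u_t\rangle\Big|\le\frac{2Mn_t}m .$$
Inequality (4) concerns only $\phi_t$ and still holds. Together with $\Delta_t\le2$, it gives
$$(s'_t-s_t)\langle J_t,u_t\rangle\le-\mu_t\Delta_t+\frac{4Mn_t}m .$$
The matrix $J'_t-J_t$ has $n_t$ nonzero rows, each of norm at most $m^{-1/2}$. Hence
$$|\langle J'_t-J_t,u_t\rangle|\le\frac{2Mn_t}m,\qquad \|J'_t-J_t\|^2\le\frac{n_t}m,\qquad |\langle J_t,J'_t-J_t\rangle|\le\frac{n_t}m .$$
Now expand the square of
$$u_{t+1}=u_t+(s'_t-s_t)J_t+s'_t(J'_t-J_t).$$
Using $\|J_t\|\le1$ and $|s'_t|\le1$, we obtain
$$\|u_{t+1}\|^2\le\|u_t\|^2-\Delta_t(2\mu_t-\Delta_t)+\frac{(12M+5)n_t}m .$$

**Closing the induction.** Lemma 3 applies to the first $\tau$ steps with $P=17M\Gamma$. Since $r\le\sqrt K$, through time $\tau+1$ we have
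$$\|u_t\|\le2\sqrt K+\sqrt{4K+17C_1K\Gamma^2}\le D:=9\Gamma\sqrt{C_1K}. \tag{9}$$
The number $F$ of flips in these steps is at most $(1+2/c_0)D\sqrt K$.

Row $j$ of $u$ changes only at an edit, a flip, or a step where neuron $j$ is exposed. Each change has norm at most $2/\sqrt m$. By the choice of $C_1$, we have $r+F+\Gamma\le M$. This proves (8) at time $\tau+1$. Thus (8) and (9) hold throughout the run.

**The algorithm.** Cache the iterates, gradients and slopes, the steps with $\mu_t\le D$, and the exposed pairs $(t,j)$. Process them in time order.

- At an edited step, or one with $\mu_t\le D$, evaluate the full new gradient and update $u$. This takes time $O(mp)$.
- At any other step, $s'_t=s_t$, because $\mathcal N(\cdot,x_t)$ is $1$-Lipschitz and (9) holds. Only rows of exposed neurons can change. Recompute each of these in time $O(p)$.

Steps of the second kind with no exposed neuron are never visited. The result is exact, and the total time is
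$$O\big((r+KD)mp+m\Gamma p\big)=O(K^{3/2}\Gamma mp).\qquad∎$$

**The hypotheses for random data.** Under the conditions in Section 3.2, the proof of Theorem 3(a) gives crowding at most $K=4\kappa+\Lambda$, except with probability $\delta$. Each row satisfies
$$\|W_{t,j}-W_{0,j}\|\le t\eta_t/\sqrt m\le\kappa/(\rho\sqrt m)\le1 .$$
Given the past, neuron $j$ is therefore exposed at step $t$ with probability at most $\rho\eta_t/K$. These bounds sum to at most $1$. The same exponential moment estimate shows that it is exposed more than $2+\log(m/\delta)$ times with probability at most $\delta/m$. A union bound over neurons gives the stated value of $\Gamma$.

### A.7 Proof of Proposition 1

Almost surely, both runs stay in $\eta\mathbb Z\cap[-1/\rho,1/\rho]$, since a run at an endpoint moves inward. At time $2$ they occupy adjacent lattice points. If $b_t$ lies between them, a flip occurs and they exchange positions. Otherwise they move in the same direction. They therefore remain adjacent, and each later step is a flip with conditional probability exactly $\rho\eta/2$. ∎

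### A.8 Proof of Theorem 6

**The instance.** Let
$$r=\lfloor\sqrt{\kappa/10}\rfloor,\qquad M=r^2,\qquad \ell=\lceil8/(\rho\eta)\rceil,\qquad d=p-M .$$
Since $\ell\le9/(\rho\eta)$ and $\kappa\le T$, we have $r+M\ell\le T$. Write $\mathbb R^p=\mathbb R^M\times\mathbb R^d$ and take $w_0=0$.

The first $r$ slots are empty. They are followed by $M$ blocks of $\ell$ slots each, and any remaining slots are empty. Every slot $t$ in block $j$ holds
$$f_t(w)=\max\{0,\langle x_j,w\rangle-b_t\},\qquad x_j=(e_j/2,\ \varepsilon\xi_j),\qquad\varepsilon=\frac1{10Td}.$$
The vectors $\xi_j$ are uniform in $\{\pm1\}^d$, the thresholds $b_t$ are uniform on $[0,2/\rho]$, and all are independent.

A request is indexed by an independent uniform $a\in\{0,1\}^M$. It fills each of the first $r$ slots with the linear loss $-\langle(a,0),w\rangle/r$, whose gradient has norm at most $1$. Given $\xi$ and $a$, both datasets satisfy Assumption 1.

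**The retrained model.** After the first $r$ steps, the iterate is $(\eta a,0)$. At any time, the last $d$ coordinates contribute at most $\eta\varepsilon^2dT\le\eta/(100T)$ in absolute value to $\langle x_j,w\rangle$.

Call the thresholds *good* if both of the following hold:

- No threshold is within $\eta/(100T)$ of $\{0,\eta/4,\eta/2\}$.
- At least half of the blocks contain a threshold below $\eta/2$.

The first condition fails with probability at most $0.03$. A given block has no threshold below $\eta/2$ with probability $(1-\rho\eta/4)^\ell\le e^{-2}$. By Markov's inequality, the second condition fails with probability at most $2e^{-2}$. The thresholds are thus good with probability at least $2/3$.

For good thresholds, the last $d$ coordinates never affect which slope is used. If $a_j=0$, all gradients in block $j$ vanish. If $a_j=1$, the contribution of coordinate $j$ to $\langle x_j,w\rangle$ starts at $\eta/2$, and drops by $\eta/4$ at each nonzero gradient until it reaches zero. The number $c_j\in\{0,1,2\}$ of nonzero gradients in this case depends only on the thresholds. The last $d$ coordinates of the output are therefore
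$$-\eta\varepsilon\sum_{j}a_jc_j\xi_j . \tag{10}$$
The set $I=\{j:c_j\ne0\}$ has size $\nu\ge M/2\ge\kappa/80$.

**Fixing the randomness.** Conditionally on good thresholds, the scheme succeeds with probability at least $2/3$. By averaging, fix good thresholds, the scheme's randomness, and $a_j,\xi_j$ for $j\notin I$, so that this remains true. Then, for at least one third of the $2^{\nu d}$ choices of $(\xi_j)_{j\in I}$, the scheme answers at least half of the $2^\nu$ requests correctly. We will encode each such choice.

**The encoding.** If $Q\log_2S>\nu/2-1$, the first alternative of the theorem holds. Otherwise, pad every execution to exactly $Q$ probes. Some sequence of addresses is shared by at least
$$2^{\nu-1}S^{-Q}\ge2^{\nu/2}$$
correctly answered requests.

A subspace of dimension $i$ contains at most $2^i$ binary vectors, because it projects injectively onto some $i$ coordinates. Hence these requests, viewed as vectors in $\{0,1\}^I$, include $\nu'=\lfloor\nu/2\rfloor$ that are linearly independent. In the matrix with these vectors as rows, take the lexicographically first invertible $\nu'\times\nu'$ submatrix. The encoding consists of:

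- the table and the contents of the $Q$ probed cells in order, using $A+QB$ bits;
- the $\nu'$ requests, using $\nu'\nu$ bits;
- the vectors $\xi_j$ for columns outside the submatrix, using $(\nu-\nu')d$ bits.

A decoder can simulate the scheme on each listed request, since all of them probe the same sequence of cells. It obtains (10) for each request, and solves an invertible linear system for the remaining $\xi_j$. The encoding is therefore injective, which gives
$$A+QB+\nu'\nu+(\nu-\nu')d\ge\nu d-\log_23 .$$
Since $d-\nu\ge p-2M\ge0.8p$, we conclude that
$$A+QB\ge0.8\,p\,\lfloor\nu/2\rfloor-2 .$$
For $\kappa\ge\kappa_0$ with $\kappa_0$ sufficiently large, this is the second alternative. The thresholds were fixed before the encoding, so revealing them to the scheme does not affect the argument. ∎
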